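# What Causal Bias Quantification Costs When Inference Is Free: Matching Bounds for Bounded Gaussian-Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Detommaso et al. (2021) write the causal bias of a continuous treatment as a posterior expectation, which suggests that estimating it is no harder than posterior inference. We determine its cost when exact posterior draws are available. Our models have scalar nodes, additive standard Gaussian noise, and bounded mechanisms with slopes at most $K$.

The cost is governed by a graph parameter $\ell$: the largest number of mediators on one causal path that each have disjoint routes to the outcome and to an observed covariate. For bounded degrees and observations, we give an unbiased estimator with second moment at most $(cK)^{2\ell+2}$, whatever the size and depth of the graph. The earlier estimator can have variance exponential in the depth even when $\ell=0$.

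The exponent is optimal on every fixed graph with $\ell\ge1$. For large $K$, and with a latent effect modifier allowed, accuracy $\varepsilon\le 1$ requires $\Omega(K^{2\ell+2}/\varepsilon^2)$ queries. Finally, when $\ell$ is unrestricted, approximating the bias within $1/4$ is #P-hard, even if the treatment is randomized and the posterior is within a factor of three of the prior.

## 1 Introduction

A predictive model tells us how the expected outcome varies with a treatment among units that share the same covariates. A causal model tells us how those units would respond if their treatment were changed. For continuous treatments, Detommaso, Brückner, Schulz and Chernozhukov (2021) call the difference between the two slopes the *causal bias*. Their Theorem 2.10 expresses it as the posterior mean of a quantity obtained by automatic differentiation. They conclude that its estimation is a matter of standard probabilistic inference, and propose it as a regularizer for highly non-linear models.

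To see what can go wrong, think of a drug that acts through a cascade of physiological stages. Each stage may amplify a small change in dose, upwards in some patients and downwards in others. Individual responses are then very large, but they cancel across the population. Now suppose that we condition on a laboratory test. If the test reflects only the final outcome, the cancellation survives, and a good estimator should exploit it. If the test retains a trace of every stage, it may favor the patients whose responses point the same way.

How much of this cancellation can an estimator recover? We answer this for bounded mechanisms with additive Gaussian noise and slopes at most $K$, in terms of a graph parameter $\ell$ that we call the *exposure depth*.

- With bounded degrees and observations, $O((cK)^{2\ell+2}/\varepsilon^2)$ posterior draws give accuracy $\varepsilon\le1$. The constant $c$ does not depend on the number of nodes or covariates (Theorem 2.3).
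- On each fixed graph with $\ell\ge1$, for large $K$, every algorithm needs $\Omega(K^{2\ell+2}/\varepsilon^2)$ posterior draws and mechanism evaluations in the worst case. The hard models use a latent modifier of the outcome mechanism (Theorem 2.6).
- When the full model is given explicitly and $\ell$ is unrestricted, constant accuracy is #P-hard, although exact posterior sampling is easy (Theorem 2.8).

### 1.1 Related Work

The closest work is Detommaso et al. (2021), whose estimand we use unchanged. They do not analyze the variance of their estimator. Chernozhukov et al. (2021) bound the omitted variable bias of average derivatives without a full structural model. Our question concerns computation within a full model, and its difficulty comes from post-treatment covariates.

Pathwise gradients can explode in deep stochastic systems where score-function gradients remain stable (Parmas et al., 2018; Metz et al., 2021), and the two can be combined (Schulman et al., 2015; Parmas et al., 2018; Oden, 2026). Krishnamurthy and Snow (2026) treat conditional objectives. These methods target the derivative of an expectation, which here is the association. The causal term is a conditional expectation of a derivative, where the conditioning variables may themselves respond to the treatment.

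For a scalar output, such a quantity can be recovered by differentiating a distribution function. This idea is due to Hoderlein and Mammen (2007) and, in simulation, Hong (2009); see also Figurnov et al. (2018). Kasy (2022) shows that the corresponding identification fails for vector outputs. Our estimator applies the scalar identity separately to blocks of the graph defined by post-dominators (Lengauer and Tarjan, 1979). Our contributions are this estimator, its size-free variance bound, and the proof that its exponent cannot be improved.

Exact inference in Bayesian networks is #P-hard (Roth, 1996). Additive approximation is NP-hard when the evidence may be very unlikely (Dagum and Luby, 1993). Our hardness result needs neither high precision nor unlikely evidence. It contrasts with results showing, for other tasks, that causal reasoning is essentially no harder than probabilistic reasoning (Mossé et al., 2021; Han et al., 2023).

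Our constructions were suggested by the stretch–fold–shear dynamo of Bayly and Childress (1988), in which a second coordinate undoes the cancellations caused by folding. The last step of our query bound is the classical biased-coin argument (see Canetti et al., 1995).

### 1.2 Preliminaries

Let $\mathcal G$ be a directed acyclic graph on scalar variables $V_1,\dots,V_N$. We identify nodes with their indices and write $\mathrm{Pa}$ and $\mathrm{Ch}$ for parents and children. The nodes include a treatment $X$, an outcome $Y$, and a set $\mathcal O$ of observed covariates containing neither. A *causal path* is a directed path from $X$ to $Y$, and its interior nodes are *mediators*.

The structural equations are

$$V_i=g_i(\mathrm{Pa}(V_i),\Xi)+U_i .$$

The $U_i$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. The latent background variable $\Xi$ is independent of them and has an arbitrary law. It may act as a confounder or as an effect modifier. We write $\partial_kg_j$ for the partial derivative of $g_j$ in $V_k$. Faithfulness is not assumed, so a mechanism may ignore some of its arguments.

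**Assumption 1.1.** For some $M\ge2$, $K\ge1$ and $\Delta\ge1$:

- each $g_j$ is measurable and continuously differentiable in the parents, with $|g_j|\le M$ and $|\partial_kg_j|\le K$;
- each node has at most $\Delta$ parents and at most $\Delta$ children;
- the conditioning values $x$ and $o$ have all entries in $[-M,M]$.

The *posterior* is the law of $\Xi$ and the remaining nodes given $X=x$ and $O=o$. Its density, relative to the law of $\Xi$ times Lebesgue measure, is proportional to $\prod_i\varphi(v_i-g_i)$. A posterior draw determines every $U_i=V_i-g_i$.

Let $f_Y^x$ be the outcome when the treatment is set to $x$ and all exogenous variables are held fixed. By the chain rule,

$$\nabla_xf_Y^x=\sum_{\text{causal paths }P}\ \prod_{(k\to j)\in P}\partial_kg_j .\tag{1}$$

Following Detommaso et al. (2021, Section 2.2), the association, the average partial effect on the treated, and the causal bias are

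$$\mathcal A(x,o)=\nabla_x\mathbb E[Y\mid x,o],\qquad \mathcal C(x,o)=\mathbb E[\nabla_xf_Y^x\mid x,o],\qquad \mathcal B=\mathcal A-\mathcal C .$$

We call $X$, $Y$ and the nodes of $\mathcal O$ *terminals*. Nodes that are neither terminals nor ancestors of terminals affect none of these quantities, and we discard them.

## 2 Exposure, estimation and lower bounds

We first define the graph parameter and use it to build the estimator. We then prove that its exponent is optimal, and that an explicit description of the model does not remove the difficulty.

### 2.1 A graphical measure of exposure

**Definition 2.1.** A mediator $V$ is *exposed* if there are two directed paths from $V$, one to $Y$ and one to a node of $\mathcal O$, that meet only at $V$. The second path may be trivial, so observed mediators are exposed. The *exposure depth* $\ell$ is the largest number of exposed mediators on a causal path. We set $\ell=0$ if there is no causal path.

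**Example 1.** Take the chain $X\to L_1\to\dots\to L_n\to Y$ and one covariate, $\mathcal O=\{Z\}$. If the only parent of $Z$ is $Y$, then $\ell=0$. If its only parent is $L_n$, then $\ell=1$. If instead we add a latent chain $H_1\to\dots\to H_n\to Z$ and edges $L_t\to H_t$, then $\ell=n$. We call this last graph the *ladder*.

To compute $\ell$, label the nodes in reverse topological order. Set $\pi(i)=i$ if $i$ is a terminal or if its children carry at least two different labels. Otherwise let $\pi(i)$ be the common label of its children.

Nodes with $\pi(h)=h$ are *heads*. The *block* of a head $h$ consists of $h$ and its interior $I_h=\{i\ne h:\pi(i)=h\}$. All children of an interior node belong to its block. Hence, on any directed path from $i$ that contains a head, the first head is $\pi(i)$.

**Lemma 2.2.** *A mediator is exposed if and only if it is a head.*

*Proof.* See Appendix A.1. ∎

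Thus $\ell$ is found in linear time by one labeling pass and one longest-path pass.

### 2.2 Estimation of the bias from posterior draws

Given a posterior draw, define

$$\kappa_h=\frac{\Phi(V_h)-\Phi(U_h)}{\varphi(U_h)},\qquad
w_j=\begin{cases}1&\text{if $j$ is a head},\\ U_j\,\kappa_{\pi(j)}&\text{otherwise.}\end{cases}$$

Set $T_X=1$. For the other heads $h$, in topological order, set

$$T_h=\sum_{\text{heads }k\text{ before }h}R_{kh}T_k,\qquad R_{kh}=\sum_{j\in\mathrm{Ch}(k):\ \pi(j)=h}w_j\,\partial_kg_j .\tag{2}$$

Finally, let $S=-U_X+\sum_{j\in\mathrm{Ch}(X)}U_j\,\partial_Xg_j$. With primes marking a second, independent posterior draw, our estimator is

$$\widehat{\mathcal B}=\tfrac12(Y-Y')(S-S')-T_Y .\tag{3}$$

It needs the value and gradient of each mechanism at each draw, and a number of further operations linear in the size of $\mathcal G$.

**Theorem 2.3.** *Under Assumption 1.1,*

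$$\mathbb E\,\widehat{\mathcal B}=\mathcal B(x,o),\qquad \mathbb E\,\widehat{\mathcal B}^{\,2}\le(cK)^{2\ell+2},\qquad |\mathcal A(x,o)|\le cK,$$

*where $c$ depends only on $M$ and $\Delta$.*

*Proof.* See Appendix A.2. ∎

**Remark 2.4.** Formula (1) multiplies one slope per edge, whereas (2) multiplies one slope per block. For fixed $M$, $\Delta$ and $K$, polynomially many posterior draws therefore suffice whenever $\ell=O(\log N)$. This covers every graph in which the covariates are pre-treatment variables, or can be reached from mediators only through $Y$, since then $\ell=0$.

### 2.3 A matching lower bound

Further cancellation between blocks might seem possible. The next result shows that all exposed mediators on a path can amplify the bias simultaneously, however their routes to the covariates overlap.

**Proposition 2.5.** *Fix $\mathcal G$, $X$, $Y$ and $\mathcal O$ with $\ell\ge1$. There are $c_{\mathcal G},K_{\mathcal G}>0$ such that, for every $K\ge K_{\mathcal G}$, some model on $\mathcal G$ satisfies Assumption 1.1 with $M=2$ and has*

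$$|\mathcal B(0,0)|\ge c_{\mathcal G}K^{\ell+1}.$$

*Its mechanisms are smooth, none depends on $Y$ or $\Xi$, and $|g_Y|\le1$.*

*Proof.* See Appendix A.3. ∎

We measure cost in a generous oracle model. A *query* returns one of the following:

- all the functions $g_i(\cdot,\xi)$, at a value $\xi$ chosen by the algorithm;
- a fresh exact posterior draw, together with all these functions at the drawn value of $\Xi$.

In particular, a query reveals every derivative in the endogenous variables. The algorithm knows the graph and the law of $\Xi$. It may be adaptive, randomized, biased and computationally unbounded.

**Theorem 2.6.** *Fix $\mathcal G$, $X$, $Y$ and $\mathcal O$ with $\ell\ge1$. There is $c'_{\mathcal G}>0$ such that the following hold for all sufficiently large $K$ and all $0<\varepsilon\le1$, among models satisfying Assumption 1.1.*

1. *An algorithm that estimates $\mathcal B(0,0)$ within $\varepsilon$ with probability at least $3/4$ needs $c'_{\mathcal G}K^{2\ell+2}/\varepsilon^2$ queries in the worst case. This holds even if $\Xi$ enters only $g_Y$ and it is promised that $|\mathcal B(0,0)|\le6\varepsilon$.*
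2. *There are two models without $\Xi$, differing only in the sign of $g_Y$, whose biases at $(0,0)$ are $4\varepsilon$ and $-4\varepsilon$. Distinguishing them with probability at least $3/4$ takes $c'_{\mathcal G}K^{2\ell+2}/\varepsilon^2$ independent units of data. This holds even if every node is recorded and each unit receives an adaptively chosen intervention.*

*Proof.* See Appendix A.4. ∎

**Corollary 2.7.** *Fix $M$ and a graph with $\ell\ge1$. For sufficiently large $K$ and $0<\varepsilon\le1$, the worst-case query complexity of estimating the bias under Assumption 1.1 is $\Theta(K^{2\ell+2}/\varepsilon^2)$.*

*Proof.* Average $\lceil4(cK)^{2\ell+2}/\varepsilon^2\rceil$ independent copies of (3) and apply Chebyshev's inequality. Theorem 2.6 gives the converse. ∎

### 2.4 Hardness for explicitly given models

The query bound hides part of the model from the algorithm. In the next result nothing is hidden, and there is no variable $\Xi$.

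**Theorem 2.8.** *There is a finite list of smooth mechanisms, with $M=2$ and $K=40$, for which the following problem is #P-hard under polynomial-time Turing reductions. The input is a model built from the list, with $\Delta=4$, a parentless treatment and one observed covariate. It is promised that:*

- *at $(x,o)=(0,0)$, the posterior has density in $[1/3,3]$ relative to the law of the unobserved nodes given $X=0$ alone;*
- *$|\mathcal B(0,0)|\le1$.*

*The task is to approximate $\mathcal B(0,0)$ within $1/4$.*

*Under the randomized exponential time hypothesis, no bounded-error algorithm solves this problem in time $2^{o(\ell)}N^{O(1)}$.*

*Proof.* See Appendix A.5. ∎

**Remark 2.9.** In the hard models, rejection sampling gives an exact posterior draw in at most three trials on average. Both the association and every finite counterfactual contrast $\mathbb E[f_Y^{x'}-f_Y^0\mid 0,0]$ can be estimated from $O(\varepsilon^{-2})$ draws. For the contrast, this is because $|f_Y^{x'}-f_Y^0|\le2M$. The difficulty appears in passing from the contrast to its derivative.

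## 3 Examples

Our constructions use two functions of $q\in[-1,1]$:

$$\alpha(q)=\arcsin\!\Big(\frac{\sqrt e}{2}\,q\Big),\qquad \beta(q)=\sqrt{2\log\frac4{2+q}} .$$

Both are smooth, and both they and their first derivatives are bounded by $2$ in absolute value. For a standard Gaussian $U$ we have $\mathbb E\sin(a+U)=e^{-1/2}\sin a$. Hence

$$\mathbb E\sin(\alpha(q)+U)=\frac q2,\qquad \varphi(\beta(q))=\frac{\varphi(0)}2\Big(1+\frac q2\Big).\tag{4}$$

So $\alpha$ passes a signal through a noisy node at exactly half strength, and $\beta$ turns a signal into the likelihood of observing zero.

Throughout this section $L_0=X=U_X$, $\mathcal O=\{Z\}$ and $(x,o)=(0,0)$.

### 3.1 Selection on the outcome: an avoidable explosion

For $t=1,\dots,n$, let

$$L_t=\sin(KL_{t-1})+U_{L_t},\qquad Y=\sin(KL_n)+U_Y,\qquad Z=\sin Y+U_Z .$$

Here $\ell=0$, so $\mathcal B=O(K)$ and (3) has variance $O(K^2)$ for every $n$.

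Let $\bar y$ be the posterior mean of $Y$. Up to sign, the integrand in Theorem 2.10 of Detommaso et al. (2021) is

$$(Y-\bar y)\,\sin Y\cos Y\;K^{n+1}\prod_{t=1}^n\cos(KL_t).$$

The posterior has density at least $e^{-1/2}$ relative to the law given $X=0$. Under the latter law, $\mathbb E[(Y-\bar y)^2\sin^2Y\cos^2Y\mid L_n]$ is bounded below by a positive absolute constant. Moreover, for $\omega\ge1$ and any $a$,

$$\mathbb E\cos^2(\omega(a+U))\ge\tfrac12\big(1-e^{-2\omega^2}\big)\ge\tfrac25 .\tag{5}$$

The integrand therefore has second moment $\Omega(K^2(2K^2/5)^n)$, while its mean is $\pm\mathcal B$. Its variance grows exponentially in $n$ for every $K\ge2$.

### 3.2 The ladder: an unavoidable explosion

Let $K\ge40$, $\omega=K/2$ and $n\ge2$. Reading $\sin H_0$ as $1$, equip the ladder of Example 1 with

$$\begin{aligned}
L_t&=\sin(\omega L_{t-1})+U_{L_t}, &\qquad H_t&=\alpha\big(\cos(\omega L_t)\sin H_{t-1}\big)+U_{H_t},\\
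Y&=\sin(\omega L_n)+U_Y, & Z&=\beta(\sin H_n)+U_Z .
\end{aligned}$$

Let $\mathbb E$ denote expectation given $X=0$ alone. By (4), the posterior has density $W/\mathbb EW\in[1/3,3]$, where $W=1+\frac12\sin H_n$.

Put $\Pi=\prod_{t=1}^n\cos(\omega L_t)$. The unit-level derivative (1) equals $\omega^{n+1}\Pi$. Repeated use of (4) gives $\mathbb E[W\mid L_1,\dots,L_n]=1+2^{-n-1}\Pi$, so the covariate slightly favors units whose response is positive. We obtain

$$\mathcal C\cdot\mathbb EW=\omega^{n+1}\,\mathbb E\Pi+2^{-n-1}\omega^{n+1}\,\mathbb E\Pi^2 .$$

The first term is the derivative of $\mathbb E[Y\mid X=x]$ at zero. It equals $\omega\,\mathbb E[U_{L_1}\sin(\omega L_n)]$, so its absolute value is at most $\omega$. By (5), the second term is at least $\frac\omega2(\omega/5)^n$.

The association is the posterior covariance of $\sin(\omega L_n)$ and $\omega U_{L_1}$, so $|\mathcal A|\le\sqrt3\,\omega$. Since $\mathbb EW\le3/2$ and $(\omega/5)^n\ge16$,

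$$-\mathcal B\ \ge\ \omega\Big[\tfrac13(\omega/5)^n-\tfrac23-\sqrt3\Big]\ \ge\ \tfrac\omega6(\omega/5)^n .$$

Write $\Gamma_n=-\mathcal B(0,0)$ for this model. Using also $|\mathcal C|\le\omega^{n+1}$, we have

$$(K/12)^{n+1}\le\Gamma_n\le K^{n+1}.\tag{6}$$

By Appendix A.4, estimation on the ladder graph requires $(K/12)^{2\ell+2}/(160\varepsilon^2)$ queries for $\varepsilon\le1$. On these graphs Theorem 2.3 is therefore sharp jointly in $K\ge40$ and $\ell\ge2$, up to the value of $c$.

### 3.3 Why the mechanisms must be bounded

Let $L_t=2L_{t-1}+U_{L_t}$, $Y=\sin L_n+U_Y$ and $Z=\beta(\cos L_n)+U_Z$. All slopes are at most $2$, and $\ell=1$. Given $X=0$, the variable $L_n$ is a centered Gaussian, so $\mathbb E\cos L_n>0$ and $\mathbb E\cos^2L_n\ge1/2$. Hence

$$\mathcal C=2^n\,\frac{\mathbb E[\cos L_n(1+\frac12\cos L_n)]}{\mathbb E[1+\frac12\cos L_n]}\ge\frac{2^n}6,$$

while $|\mathcal A|\le2\sqrt3$ as before. The second-moment bound of Theorem 2.3 thus fails if only the slopes are bounded.

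## 4 Conclusion and future direction

For bounded mechanisms with Gaussian noise, the dependence of bias estimation on the depth of the graph can be replaced by a dependence on its exposure depth. The resulting exponent is optimal on every graph with an exposed mediator. When exposure depth is unrestricted, the problem is #P-hard even where inference is easy. The parameter can be checked in linear time before the bias is used as a regularizer.

Our lower bounds are worst-case statements, and outside the ladder their constants depend on the graph. We have not optimized the dependence on $M$ and $\Delta$. The corresponding exponent for vector-valued nodes remains open.

## A Proofs

### A.1 Proof of Lemma 2.2

If a mediator $V$ is not a head, every directed path from $V$ to a terminal contains $\pi(V)\ne V$. So $V$ is not exposed.

Conversely, let $V$ be a mediator and a head. If $V\in\mathcal O$, it is exposed. Otherwise we use a token argument in the style of Perl and Shiloach (1978).

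Place two tokens on children of $V$ with different labels. While some token is not on a terminal, move the topologically earliest such token to a child whose label differs from that of the other token. This is always possible: the children of an interior node share its label, and the children of a non-terminal head carry at least two labels.

The tokens never coincide. When one leaves a node, the other is later in the order or has stopped for good, so it never visits that node afterwards. We obtain two paths from $V$ that meet only at $V$ and end in distinct terminals. By acyclicity, neither terminal is $X$.

Take any directed path from $V$ to $Y$, and let $w$ be its last node on the union of the two token paths. Follow a token path containing $w$ up to $w$, and then continue along the chosen path to $Y$. The result meets the other token path only at $V$. That other path therefore does not end in $Y$, so it ends in $\mathcal O$. ∎

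### A.2 Proof of Theorem 2.3

The mechanisms and their first derivatives are bounded, so Gaussian domination justifies every differentiation under an integral below.

**Unbiasedness.** The variable $S$ is the derivative in $x$ of $\log\prod_i\varphi(v_i-g_i)$, with all other node values fixed. The quotient rule gives

$$\mathcal A=\mathrm{Cov}(Y,S\mid x,o),$$

which is the mean of the first term of (3). It remains to prove that $\mathbb E[T_Y\mid x,o]=\mathcal C$.

For distinct heads $k$ and $h$, let $D_{kh}$ be the sum of the products of slopes along directed paths from $k$ to $h$ whose intermediate nodes all lie in $I_h$. Cutting each causal path at its heads in (1), and expanding (2), gives

$$\nabla_xf_Y^x=\sum\ \prod_{t=1}^mD_{h_{t-1}h_t},\qquad T_Y=\sum\ \prod_{t=1}^mR_{h_{t-1}h_t}.\tag{7}$$

Both sums run over topologically increasing sequences of heads $X=h_0,\dots,h_m=Y$.

Condition on $\Xi$ and on all heads, which include $X$ and $\mathcal O$. Every parent of a node in the block of $h$ is a head or belongs to $I_h$. The joint density therefore factorizes over blocks, and their interiors are conditionally independent.

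Let $\mathbb E^h$ denote expectation when $I_h$ is generated by its structural equations from the fixed values of $\Xi$ and the heads. Relative to this law, the conditional law of $I_h$ has density proportional to $\varphi(U_h)$, where $U_h=v_h-g_h$.

For a head $k\ne h$, differentiate $\mathbb E^h[\Phi(v_h)-\Phi(v_h-g_h)]$ in $v_k$ in two ways. Holding the interior noises fixed gives $\mathbb E^h[\varphi(U_h)D_{kh}]$. Holding the interior values fixed and differentiating their density gives

$$\mathbb E^h\Big[\varphi(U_h)\,\partial_kg_h+\big(\Phi(v_h)-\Phi(U_h)\big)\sum_{j\in I_h}U_j\,\partial_kg_j\Big]=\mathbb E^h[\varphi(U_h)R_{kh}].$$

So $D_{kh}$ and $R_{kh}$ have the same conditional mean. Given the conditioning, both depend only on $I_h$. The factors of each product in (7) belong to different blocks and are thus conditionally independent. Hence the two sums have the same conditional mean, and $\mathbb E[T_Y\mid x,o]=\mathcal C$.

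**Posterior moments.** We claim that, for every set $J$ of nodes,

$$\mathbb E\Big[\exp\Big(2M\sum_{i\in J}|V_i|\Big)\,\Big|\,x,o\Big]\le c_1^{|J|},\qquad c_1=c_1(M,\Delta).\tag{8}$$

For $|g|\le M$, the ratio $\varphi(v-g)/\varphi(v)$ lies between $e^{-M|v|-M^2/2}$ and $e^{M|v|}$. Take $j\notin\{X\}\cup\mathcal O$. Given $\Xi$ and all other nodes, the density of $V_j$ is therefore at most $e^s\varphi(v-g_j)$, where

$$s=\frac{\Delta M^2}{2}+2M\sum_{i\in\mathrm{Ch}(j)}|V_i| .$$

Put $\eta=1/(4M\Delta)$. For $0\le\lambda\le4M$ we have $\eta\lambda\le1$. Jensen's inequality, with $U$ a standard Gaussian, gives

$$\mathbb E\big[e^{\lambda|V_j|}\,\big|\,\text{rest}\big]\le\Big(e^s\,\mathbb Ee^{(M+|U|)/\eta}\Big)^{\eta\lambda}=\exp\Big(c_0\lambda+\frac\lambda{2\Delta}\sum_{i\in\mathrm{Ch}(j)}|V_i|\Big),\tag{9}$$

where $c_0=c_0(M,\Delta)\ge M$. The final bound also holds for $j\in\{X\}\cup\mathcal O$, because then $|V_j|\le M$.

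Apply (9) to the nodes one at a time, in topological order. Each step removes one node from the exponent and adds weight to its children. When its turn comes, node $j$ has weight

$$\lambda_j=2M\,\mathbf 1_{j\in J}+\frac1{2\Delta}\sum_{k\in\mathrm{Pa}(j)}\lambda_k .$$

The bound on parents gives $\lambda_j\le4M$ by induction, so (9) applies. The bound on children gives $\sum_j\lambda_j\le2M|J|+\frac12\sum_j\lambda_j$, that is, $\sum_j\lambda_j\le4M|J|$. This proves (8) with $c_1=e^{4Mc_0}$.

**Second moment.** Since $V_h=U_h+g_h$,

$$|\kappa_h|=\Big|\int_0^{g_h}e^{-U_ht-t^2/2}\,dt\Big|\le Me^{M|U_h|}.$$

Expand $T_Y$ fully. Its terms are indexed by sequences $j_1,\dots,j_m$ with $j_t\in\mathrm{Ch}(h_{t-1})$, $h_t=\pi(j_t)$, $h_0=X$ and $h_m=Y$. The heads $h_1,\dots,h_{m-1}$ lie on one causal path, so Lemma 2.2 gives $m\le\ell+1$. No such sequence is a proper prefix of another, so there are at most $\Delta^{\ell+1}$ of them.

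Using $|U_j|\le e^{M|U_j|}$ and $|U_i|\le|V_i|+M$, each term has absolute value at most

$$(KM)^m\exp\Big(M\sum_{i\in J}(|V_i|+M)\Big),\qquad J=\{j_1,h_1,\dots,j_m,h_m\}.$$

Here $|J|\le2m$. By (8) and Minkowski's inequality, the posterior $L^2$ norm of $T_Y$ is at most $(c_2K)^{\ell+1}$, with $c_2=c_2(M,\Delta)$.

Finally, $|S|\le K\sum_{j\in\{X\}\cup\mathrm{Ch}(X)}|U_j|$. By (8), the posterior $L^4$ norms of $Y$ and $S/K$ are bounded in terms of $M$ and $\Delta$. The first term of (3) thus has $L^2$ norm $O(K)$. This gives both remaining bounds. ∎

### A.3 Proof of Proposition 2.5

Let $\omega=K/2\ge1$. Choose a causal path $P$ with exposed mediators $h_1,\dots,h_\ell$, in this order, and put $h_0=X$ and $h_{\ell+1}=Y$. By Lemma 2.2, these are exactly the heads on $P$. Let $F=\{h_1,\dots,h_\ell\}\setminus\mathcal O$.

**Side edges.** Each $h_t\in F$ is a non-terminal head, so it has a child $h_t'$ with $\pi(h_t')\ne h_{t+1}$. Call $h_t\to h_t'$ a *side edge*. We claim that

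$$h_t'\text{ is neither }h_{t+1}\text{ nor an ancestor of }h_{t+1}.\tag{10}$$

Otherwise, a path from $h_t'$ to $h_{t+1}$ would contain the further head $\pi(h_t')$. Rerouting $P$ through it would give a causal path with at least $\ell+1$ exposed mediators, a contradiction. In particular, a side edge is not an edge of $P$.

Fix one child for every non-terminal node outside $P$. Starting at each $h_t'$, follow these choices until reaching $P\cup\mathcal O$, possibly in zero steps. Call the endpoint a *sink* and the nodes visited before it *relays*. Walks that meet continue together.

Each sink $r$ is thus fed by a tree containing some number $n_r$ of relays, and by the side edges from a set $F_r\subseteq F$. Different sinks have disjoint sets of relays, and the sets $F_r$ partition $F$.

**Mechanisms.** For each node $j$, let $q_j$ be the product of:

- $\cos(\omega V_k)$ over side edges $k\to j$;
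- $\sin V_i$ over relays $i$ whose fixed child is $j$.

Empty products equal $1$. For $k$ on $P$, let $\omega_k=\omega$ if $k$ is a head, and $\omega_k=1$ otherwise. With $\delta\in(0,1]$ to be chosen, set

$$g_j=\begin{cases}
\delta\sin(\omega_kV_k)\,q_j&\text{if $k\to j$ is an edge of $P$},\\
\alpha(q_j)&\text{if $j$ is a relay},\\
\beta(q_j)&\text{if $j$ is a sink outside $P$},\\
0&\text{otherwise.}
\end{cases}$$

All mechanisms are bounded by $2$. Slopes are at most $2\omega=K$ on edges leaving $h_0,\dots,h_\ell$, and at most $2$ on all other edges. No mechanism depends on $Y$.

**The other causal paths.** A causal path other than $P$ that contributes to (1) must use a side edge $h_t\to h_t'$. By (10), it omits $h_{t+1}$. Since it ends in $Y$, we have $t<\ell$, so it contains at most $\ell$ of the nodes $h_0,\dots,h_\ell$. Together these paths contribute $O_{\mathcal G}(\omega^\ell)$.

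**The main path.** At $(x,o)=(0,0)$, the path $P$ contributes $\delta^{|P|}\omega^{\ell+1}Q$, where $|P|$ is its number of edges and

$$Q=\prod_{k\in F}\cos(\omega V_k)\prod_{\substack{k\in P\\ k\text{ not a head}}}\cos V_k\prod_{\text{sinks }r\in P}q_r,\qquad |Q|\le1 .$$

Define a reference law, with expectation $\mathbb E_0$, as follows. The treatment and covariates are fixed at zero. The other nodes of $P$ are independent standard Gaussians. All remaining nodes follow their mechanisms. By (4), the posterior has density proportional to $W\Lambda_\delta$ relative to this law, where

$$W=\prod_{\text{sinks }r\notin P}\Big(1+\frac{q_r}2\Big),\qquad \Lambda_\delta=\prod_{j\in P}e^{V_jg_j-g_j^2/2}.$$

Under the reference law, the $q_r$ of different sinks are independent given the nodes of $P$. Induction along each tree, using (4), gives

$$\mathbb E_0[q_r\mid V_P]=2^{-n_r}\prod_{k\in F_r}\cos(\omega V_k).$$

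Let $u$ be the number of non-heads on $P$. Put $a=\mathbb E\cos(\omega U)>0$ and $b=\mathbb E\cos^2(\omega U)\ge1/2$. Then

$$\mathbb E_0[QW]=e^{-u/2}\prod_{\text{sinks }r\in P}2^{-n_r}b^{|F_r|}\prod_{\text{sinks }r\notin P}\Big(a^{|F_r|}+2^{-n_r-1}b^{|F_r|}\Big)\ge2^{-N}.$$

For the inequality, drop the positive terms $a^{|F_r|}$. What remains has one factor of at least $1/2$ for each non-head on $P$, each node of $F$, each relay and each sink outside $P$. Since $2^{-N}\le W\le(3/2)^N$, it follows that $\mathbb E_0[QW]/\mathbb E_0W\ge3^{-N}$.

Next, $|\log\Lambda_\delta|\le\delta\sum_{j\in P}(|V_j|+1)$, and the reference law of this sum does not depend on $\omega$. Hence $\mathbb E_0|\Lambda_\delta-1|\to0$ as $\delta\to0$, uniformly in $\omega$. We may therefore fix $\delta>0$, depending only on $N$, such that for all $\omega\ge1$

$$\mathbb E[Q\mid0,0]=\frac{\mathbb E_0[QW\Lambda_\delta]}{\mathbb E_0[W\Lambda_\delta]}\ge\tfrac12\,3^{-N}.$$

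Consequently,

$$\mathcal C(0,0)\ge\tfrac12\,3^{-N}\delta^N\omega^{\ell+1}-O_{\mathcal G}(\omega^\ell).$$

Theorem 2.3 gives $|\mathcal A(0,0)|=O_{\mathcal G}(\omega)$. Since $\ell\ge1$, the claim follows for large $K$. ∎

### A.4 Proof of Theorem 2.6

We start with a scaling property. Suppose that no mechanism depends on $Y$. Multiply $g_Y$ by a latent factor $s\in[-1,1]$ that is independent of the exogenous variables of the original model. The other nodes are unaffected, and $s$ is independent of them. The function $\mathbb E[Y\mid x,o]$ is multiplied by $\mathbb Es$, and every term of (1) is multiplied by $s$. The new bias is therefore

$$\mathcal B_s=(\mathbb Es)\,\mathcal B .\tag{11}$$

Now take any model satisfying Assumption 1.1 in which no mechanism depends on $Y$ or $\Xi$, $|g_Y|\le1$, and $b:=|\mathcal B(0,0)|\ge8\varepsilon$. We prove both statements with the bound $b^2/(160\varepsilon^2)$. Proposition 2.5 then gives the theorem, and (6) gives the bound for ladders. Put $\theta=4\varepsilon/b\le1/2$.

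**Queries.** Let $\Xi$ be a standard Gaussian, and partition its range into finitely many intervals of equal probability. Let $s(\Xi)$ equal $+1$ or $-1$ on each interval. Draw these signs independently, with mean $\theta$ under one hypothesis and $-\theta$ under the other.

With enough intervals, their average is within $\theta/2$ of its mean with probability at least $0.99$. On that event, (11) gives $2\varepsilon\le|\mathcal B_s|\le6\varepsilon$, and the sign of $\mathcal B_s$ determines the hypothesis. A successful estimator thus identifies each hypothesis with probability above $0.7$. The two laws of its transcript must then have total variation distance at least $0.4$.

The posterior law of $\Xi$ equals its prior. Each query can therefore be simulated by revealing the sign of one interval, selected without knowledge of the unrevealed signs. A new sign contributes Kullback–Leibler divergence

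$$\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2,$$

and a known sign contributes none. For $n$ queries, the chain rule and Pinsker's inequality give $0.4\le\sqrt{3n\theta^2/2}$. Hence $n\ge1/(10\theta^2)=b^2/(160\varepsilon^2)$.

**Data.** Take the constant factors $s=\theta$ and $s=-\theta$. By (11), the two biases are $\pm4\varepsilon$. The models differ only in the conditional mean of $Y$ given its parents, and by at most $2\theta$. Under any intervention, one complete record therefore contributes divergence at most $2\theta^2$. The same inequalities finish the proof. ∎

### A.5 Proof of Theorem 2.8

We use two standard facts.

- Deciding whether a Boolean circuit accepts more inputs than it rejects is #P-hard under polynomial-time Turing reductions (Arora and Barak, 2009, Chapter 17).
- The randomized exponential time hypothesis states that, for some $\gamma>0$, 3-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{\gamma\nu})$. It implies that there is no such algorithm subexponential in the number of clauses (Impagliazzo et al., 2001).

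**Encoding a circuit.** Take a circuit with $m$ nodes, counting inputs, whose fan-in and fan-out are at most two and whose output feeds no gate. Copy gates reduce larger fan-outs at linear cost.

Give each circuit node a sign variable, with $+1$ meaning true. For each gate, introduce a factor equal to $1$ if the gate is evaluated correctly and $0$ otherwise. Add an output factor equal to $1$ on true and to a fixed $\tau\in\{-1,0\}$ on false.

This gives factors $\psi_1,\dots,\psi_r$ with $r\le m$. Each involves at most three variables, and variable $i$ occurs in $d_i\le3$ of them. Consider the integer

$$\Sigma=\sum_{\sigma\in\{\pm1\}^m}\ \prod_{t=1}^r\psi_t(\sigma).$$

For $\tau=-1$, it is the number of accepted inputs minus the number of rejected inputs. For $\tau=0$, it is the number of accepted inputs. It suffices to decide whether $\Sigma$ is negative, zero or positive.

Introduce independent standard Gaussian latent nodes $\zeta_1,\dots,\zeta_m$. Let $\chi(v)=e^{-1/v^2}$, with $\chi(0)=0$, and define

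$$q_t=\psi_t(\operatorname{sign}\zeta)\prod_{i\text{ occurring in }\psi_t}\chi(\zeta_i).$$

Since $\chi$ vanishes to infinite order at zero, each $q_t$ is smooth. Its values and first partial derivatives lie in $[-1,1]$.

The signs and magnitudes of the $\zeta_i$ are independent. Also, $\mathbb E\chi(U)^d=e^{-\sqrt{2d}}\ge2^{-4}$ for $0\le d\le3$. Therefore

$$\mathbb E\prod_{t=1}^rq_t=\rho\,\Sigma,\qquad \rho=2^{-m}\prod_{i=1}^m\mathbb E\chi(U)^{d_i}\ge2^{-5m},\qquad |\rho\,\Sigma|\le1 .$$

For an integer $a\ge0$, put $q_t=1$ for $r<t\le r+a$. Add the latent chain

$$\tilde H_t=\alpha(q_t\sin\tilde H_{t-1})+U_{\tilde H_t},\qquad t=1,\dots,r+a,$$

reading $\sin\tilde H_0$ as $1$. Conditioning on $\zeta$ and applying (4) gives $\mathbb E\sin\tilde H_{r+a}=2^{-r-a}\rho\,\Sigma$.

**Amplification.** Take the ladder of Section 3.2 with $K=40$ and $n=6m$, and multiply its outcome mechanism by $\sin\tilde H_{r+a}$. All mechanisms come from a fixed finite list, and Assumption 1.1 holds with $M=2$ and $\Delta=4$. The posterior density is still $W/\mathbb EW\in[1/3,3]$.

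By (11), the bias of this model is

$$\mathcal B_a=-2^{-r-a}\rho\,\Sigma\,\Gamma_n .$$

By (6), $2^n\le\Gamma_n\le2^{6(n+1)}$. Hence $|\mathcal B_0|\ge|\Sigma|$, while $|\mathcal B_a|\le1$ for $a=6(n+1)$.

**Keeping the promise.** Start at $a=6(n+1)$ and request an approximation of $\mathcal B_a$ within $1/4$.

- If the answer exceeds $1/4$ in absolute value, it has the sign of $\mathcal B_a$. This determines the sign of $\Sigma$.
- Otherwise $|\mathcal B_a|\le1/2$. If $a>0$, then $|\mathcal B_{a-1}|\le1$, and we repeat with $a-1$. If $a=0$, then $|\Sigma|\le1/2$, so $\Sigma=0$.

This procedure makes $O(m)$ calls. Each satisfies both promises and concerns a model with $N=O(m)$ and $\ell=6m$. Taking $\tau=-1$ proves #P-hardness.

For the last claim, take $\tau=0$ and a linear-size circuit for a 3-SAT formula. Suppose that a bounded-error algorithm runs in time $2^{o(\ell)}N^{O(1)}$. Taking medians of $O(\log m)$ repetitions makes all calls correct with probability at least $2/3$. We could then decide 3-SAT in time subexponential in the number of clauses, contradicting the randomized exponential time hypothesis. ∎
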